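\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defH}{\operatorname{def}_H}
\newcommand{\defL}{\operatorname{def}_L}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}

\title{The Trade-off Between Lee and Hamming Optimality\\ for Long Linear Codes Over $\Z_{p^t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close a linear code over $\Z_{p^t}$ can come to being optimal in the Lee and Hamming metrics at once. Fix a prime $p\ge5$, let the rank $K$ grow, and take lengths $n\ge 3Kp^{K+1}$ outside a vanishing proportion of the residue classes modulo $(p^K-1)/2$. We show that there is a constant $\gamma_p>0$, defined as a limit, such that a code which misses the best Hamming distance by $g$ and the best Lee distance by $p^{t-1}\Delta$ satisfies
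\[
g/\gamma_p+2\log_p(1+\Delta)\ge K-o(K),
\]
and that every point of this boundary is asymptotically attained. At these lengths, every Maximum Lee Distance with respect to Rank (MLDR) code misses the Hamming optimum by $(\gamma_p+o(1))K$, while every Hamming-optimal code has $\Delta\ge p^{K/2-o(K)}$. The distance of an MLDR code is determined to within $o(K)\,p^{t-1}$. For fixed $K\ge2$ and large $p$, the two kinds of optimality are also shown to be incompatible at most lengths $n\ge 3Kp^{K+1}$.
\end{abstract}

\section{Introduction}

The Lee metric \cite{Lee} measures an error in $\Z_q$ by its size as well as its position. A basic problem is to find $\Phi(n,K,p^t)$, the largest minimum Lee distance of a linear code of length $n$ and rank $K$ over $\Z_{p^t}$. Codes attaining this value are called MLDR codes. Upper bounds have been given by Wyner and Graham \cite{WG}, Chiang and Wolf \cite{CW}, Alderson and Huntemann \cite{AH}, Byrne and Weger \cite{BW}, Bariffi and Weger \cite{BaW}, and Alderson \cite{Ald}.

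Many of these bounds pass through the Hamming metric. Averaging over the multiples of one codeword gives $d_L\le p^{t-1}\mu_p d_H$, where $\mu_p=(p+1)/4$ for odd $p$, and a bound on $d_H$ is then inserted. Alderson \cite{Ald} shows in this way that a code with $d_L>p^{t-1}\mu_p(n-K)$ meets the Singleton bound, and reads this as Lee optimality forcing Hamming optimality. It is natural to ask whether that principle holds for MLDR codes in general, and how much is lost in passing through the Hamming metric. Long codes are a good test, since their Hamming optimum $\Psi(n,K,p)$ is given exactly by the Griesmer bound.

For long codes we find that the principle fails, and we determine the trade-off between the two metrics. Fix $p\ge5$, let $K\to\infty$, and let $n\ge3Kp^{K+1}$ avoid a vanishing proportion of the residue classes modulo $(p^K-1)/2$. Theorem \ref{thm:main} provides a constant $\gamma_p>0$ for which
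\begin{equation}\label{eq:intro1}
\Phi(n,K,p^t)=p^{t-1}\mu_p\bigl(\Psi(n,K,p)-\gamma_pK+o(K)\bigr).
\end{equation}
It also shows that a code with $d_H=\Psi-g$ and $d_L=\Phi-p^{t-1}\Delta$ satisfies
\begin{equation}\label{eq:intro2}
\frac{g}{\gamma_p}+2\log_p(1+\Delta)\ge K-o(K),
\end{equation}
and that this is sharp along the whole boundary. Thus insisting on the best Hamming distance causes a loss in Lee distance that is exponential in $K$, and giving up about $\gamma_pK$ units of Hamming distance removes the loss. Theorem \ref{thm:fixed} shows that, when $p$ is large, the incompatibility is already present in rank $2$. We do not find $\gamma_p$ in closed form.

The main step is a Lee-metric substitute for Griesmer's residual code argument. The residual at a word of minimum Lee weight may have poor Lee distance. We instead take the residual at a large random subcode, and control all of its weights at once by the Kakeya method of Dvir \cite{Dvir} and Dhar and Dvir \cite{DD}. The positivity of $\gamma_p$ comes from a separate inequality, which bounds the second moment of the weights of a code in terms of its generalized Hamming weights.

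\section{Preliminaries}

Throughout, $p\ge5$ is prime; over $\Z_2$ and $\Z_3$ the two metrics agree. We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to the nearest integer, $x_+=\max(x,0)$, and $\E_S$ for the average over a finite set $S$. Put
\[
r=\frac{p-1}{2},\qquad N_k=\frac{p^k-1}{2},\qquad P_k=rp^{k-1},\qquad \sigma_k=\sum_{i=0}^{k-1}p^{-i},
\]
so that $N_k=\sigma_kP_k$, and $1\le\sigma_k<2$ for $k\ge1$. A length $n$ is \emph{long} for the rank $K$ if $n\ge3Kp^{K+1}$.

\subsection{Linear Codes Over $\Z_{p^t}$ and Their Two Defects}

A linear code $\C$ of length $n$ is a submodule of $(\Z_{p^t})^n$, and its rank is its least number of generators. The Lee weight of $z\in\Z_q$ is $w_L(z)=q\|z/q\|$, and that of a word is the sum over its coordinates. The Hamming weight is denoted by $w_H$. The nonzero elements of $\Z_p=\F_p$ have average Lee weight $\mu=\mu_p=(p+1)/4$.

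If $\C$ has rank $K$, then its socle $\C\cap p^{t-1}(\Z_{p^t})^n$ has the form $p^{t-1}\C_0$ for an $[n,K]_p$ code $\C_0$. Every nonzero codeword has a nonzero multiple in the socle, so $d_H(\C)=d_H(\C_0)$. Also $d_L(\C)\le p^{t-1}d_L(\C_0)$, with equality when $\C=p^{t-1}\C_0$. Hence
\[
\Phi(n,K,p^t)=p^{t-1}\Phi(n,K,p),
\]
and the largest minimum Hamming distance, $\Psi(n,K,p)$, does not depend on $t$. We define the \emph{Hamming defect} and the \emph{Lee defect} of $\C$ by
\[
\defH(\C)=\Psi(n,K,p)-d_H(\C),\qquad \defL(\C)=\frac{\Phi(n,K,p^t)-d_L(\C)}{p^{t-1}}.
\]
The MLDR codes are those with $\defL=0$, and we call a code \emph{Hamming-optimal} if $\defH=0$. By the above,
\begin{equation}\label{eq:socle}
\defH(\C)=\defH(\C_0),\qquad \defL(\C)\ge\defL(\C_0)=\defL(p^{t-1}\C_0).
\end{equation}

\subsection{Some Established Bounds}

We state the bounds for $t=1$. Those of Wyner and Graham \cite{WG} and of Chiang and Wolf \cite{CW} are $\Phi(n,K,p)\le\mu n/\sigma_K$ and $\Phi(n,K,p)\le\mu(n-K+1)$. For $K\ge2$, Alderson \cite{Ald} proved
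\begin{equation}\label{eq:ald}
\Phi(n,K,p)\le\left\lfloor\mu\left(n-K+1-\left\lfloor\frac{n-K+1}{p+1}\right\rfloor\right)\right\rfloor .
\end{equation}
All three follow from bounds on $\Psi$ together with
\begin{equation}\label{eq:transfer}
\Phi(n,K,p)\le\mu\,\Psi(n,K,p).
\end{equation}
The Griesmer bound \cite{Gri,SS} states that an $[n,k,d]_p$ code has $n\ge G_k(d)$, where for real $d$ we put
\[
G_k(d)=\sum_{i=0}^{k-1}\left\lceil\frac d{p^i}\right\rceil=\sigma_kd+Y_k(d),\qquad Y_k(d)=\sum_{i=0}^{k-1}\left\{-\frac d{p^i}\right\}.
\]
It is attained for all large integers $d$; see \cite{SS,BM} and Corollary \ref{cor:long}.

\subsection{Tools}

We quote three results. The first is Spencer's theorem, in the rounding form that follows from \cite{LSV}.

\begin{theorem}[\cite{Spe,LSV}]\label{thm:spencer}
There is an absolute constant $C_0$ with the following property. If $M$ is a matrix with at most $N$ rows, at most $N$ columns and entries in $[-2,2]$, then for each real vector $y$ there is an integer vector $z$ with $\|z-y\|_\infty\le1$ and $\|M(z-y)\|_\infty\le C_0\sqrt N$.
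\end{theorem}

The second is Kingman's theorem for the ergodic map $\theta\mapsto p\theta$ of $\R/\Z$.

\begin{theorem}[\cite{Kin}]\label{thm:kingman}
Let $f_k$ be bounded, nonnegative, measurable functions on $\R/\Z$ with $f_{j+k}(\theta)\le f_k(\theta)+f_j(p^k\theta)$. Then $f_k/k$ converges to a constant, almost everywhere and in $L^1$.
\end{theorem}

The third is needed only in Section \ref{sec:fixed}.

\begin{theorem}[\cite{BK}]\label{thm:BK}
For each $N\ge3$ there are nonnegative integers $a_1,\dots,a_N$ with sum $N$, and a number $a_0=O(\log^3N)$, such that $a_0+\sum_{i=1}^Na_i\cos ix\ge0$ for all real $x$.
\end{theorem}

We also use two standard facts about sampling by subspaces. A \emph{point} of a vector space means a one-dimensional subspace.

\begin{lemma}\label{lem:sample}
Let $B$ be a uniformly random $s$-dimensional subspace of a finite vector space $U$ over $\F_Q$.
\begin{enumerate}
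\item If $\phi:U\to\R$, and $y\in U$ is uniform and independent of $B$, then $\E_{y+B}\phi$ has mean $\E_U\phi$ and variance at most $Q^{-s}\E_U\phi^2$.
\item If $s\ge1$ and $\phi$ is a function on the points of $U$, then its average over the $v$ points of $B$ has mean $\overline\phi$ and variance at most $\overline{\phi^2}/v$. Here bars denote averages over the points of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nontrivial additive character of $U$ is trivial on $B$ with probability at most $Q^{-s}$, so part 1 follows from Parseval's identity. All points are equally likely to lie in $B$, as are all pairs of distinct points. The mean and variance in part 2 are therefore those of a sample of $v$ points drawn without replacement.
\end{proof}

\section{New Bounds}

In view of (\ref{eq:socle}), we work over $\Z_p$ until Section \ref{sec:main}.

\subsection{Signed Codes Over $\Z_p$}

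Following Solomon and Stiffler \cite{SS}, a long code may be viewed as a modification of many copies of a constant weight code. It is then convenient to allow columns of negative multiplicity, as in \cite{Kurz}.

Let $V$ be a $k$-dimensional space over $\F_p$. A \emph{signed code} of rank $k$ is a formal integer combination $c=\sum c(a)[a]$ of linear forms on $V$, subject to $[-a]=[a]$ and $[0]=0$. The sum thus runs over $N_k$ classes. Its length and weight functions are
\[
n(c)=\sum c(a),\qquad H(x)=\sum c(a)\,w_H(a(x)),\qquad L(x)=\frac1\mu\sum c(a)\,w_L(a(x)).
\]
The nonzero columns of a generator matrix of an $[n,k]_p$ code form a signed code of length at most $n$. Conversely, a signed code with $c\ge0$ and with $H>0$ on $V\setminus\{0\}$ is a linear code. The code $c\equiv1$ is the constant Lee weight code (see \cite{Wood}). It has length $N_k$, and $H=L=P_k$ on $V\setminus\{0\}$.

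For $d\in\R$ and $0\le D\le\infty$, we say that $c$ has \emph{type} $(d,D)$ if
\[
H(x)\ge d\quad\text{and}\quad L(x)\ge d-D\qquad\text{for all }x\ne0 .
\]
We then put $h=H-d$ and $e=L-d$ on $V\setminus\{0\}$, and $h(0)=e(0)=0$. By the definition of $\mu$,
\begin{equation}\label{eq:line}
\frac1{p-1}\sum_{s\in\F_p^*}e(sx)=h(x).
\end{equation}
In particular, $L\ge d$ on $V\setminus\{0\}$ already implies type $(d,0)$. Since $e\ge-D$, equation (\ref{eq:line}) gives
\begin{equation}\label{eq:pointwise}
|e|\le p(h+D).
\end{equation}

Let $A$ be a $j$-dimensional subspace of $V$. Restricting all forms to $A$ gives the \emph{subcode} $c_A$, again of type $(d,D)$. The forms which vanish on $A$ make up the \emph{residual} $c^A$, a signed code on $V/A$, and $n(c)=n(c_A)+n(c^A)$. Write $\bar h(A)$ for the average of $h$ over $A\setminus\{0\}$, with $\bar h(\{0\})=0$. Since $\E_AH=(1-1/p)\,n(c_A)$,
\begin{equation}\label{eq:excess}
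n(c_A)-\sigma_jd=\sigma_j\,\bar h(A)\ge\E_Ah=\E_Ae .
\end{equation}
We call $n(c)-\sigma_kd$ the \emph{excess} of $c$.

A form that does not vanish on $A$ is uniformly distributed on every coset of $A$. The function $L^A$ belonging to the residual is therefore $\E_{y+A}L-\E_AL$, that is,
\begin{equation}\label{eq:residual}
L^A(y+A)=\frac d{p^j}+\E_{y+A}\,e-\E_Ah\qquad(y\notin A).
\end{equation}
The same formula holds for $H^A$, with $h$ in place of $e$. Griesmer's argument now applies unchanged.

\begin{lemma}\label{lem:griesmer}
A signed code of rank $k$ and type $(d,\infty)$ has length at least $G_k(d)$.
\end{lemma}

\begin{proof}
We may increase $d$ to the least value of $H$ on $V\setminus\{0\}$. Let $A$ be spanned by a vector attaining it. Then $n(c_A)=d$ and $\E_Ah=0$, so $c^A$ has type $(d/p,\infty)$. Induct on $k$.
\end{proof}

The Lee weights determine the multiplicities; compare \cite{Wood,Dys}. We need a quantitative form of this. For a linear form $a$, put $\hat e(a)=\E_{x\in V}\,e(x)\exp(-2\pi i\,a(x)/p)$.

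\begin{lemma}\label{lem:inversion}
There are real numbers $\nu_s$, $s\in\F_p^*$, with $\sum|\nu_s|\le4$, such that every signed code of rank $k$ and type $(d,D)$ satisfies
\[
c(a)-\frac d{P_k}=\sum_s\nu_s\,\hat e(sa)\qquad(a\ne0).
\]
Consequently $|c(a)-d/P_k|\le4\,\E_V|e|$, and $(p^k-1)\,\|d/P_k\|^2\le16\,\E_Ve^2$.
\end{lemma}

\begin{proof}
With $b=c-d/P_k$ we have $e(x)=\mu^{-1}\sum b(a)w_L(a(x))$. The expansion
\begin{equation}\label{eq:fourier}
w_L(z)=\frac p4-\frac{2p}{\pi^2}\sum_{m\ge1\text{ odd}}\frac{\cos(2\pi mz/p)}{m^2}
\end{equation}
gives, for $a\ne0$,
\[
\hat e(a)=-\frac p{\pi^2\mu}\Bigl(b(a)+\sum_{m\ge3\text{ odd},\ p\nmid m}m^{-2}\,b(m^{-1}a)\Bigr).
\]
The coefficients in the last sum total at most $\pi^2/8-1<1/4$. Inverting by a geometric series expresses $b$ as a combination of dilates of $\hat e$, with coefficients of total absolute value at most $4\pi^2\mu/(3p)<4$. The two consequences follow from $|\hat e|\le\E_V|e|$, Parseval's identity, and $|b(a)|\ge\|d/P_k\|$.
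\end{proof}

\subsection{Constructions}

\begin{lemma}\label{lem:glue}
Let $c_1$ be a signed code on $A$, where $\dim A=j$, and let $c_2$ be a signed code on $B$. There is a signed code $c$ on $A\oplus B$, of length $n(c_1)+n(c_2)$, with
\[
L(x,y)=\begin{cases}L_1(x)&\text{if }x\ne0,\\ p^jL_2(y)&\text{if }x=0,\end{cases}
\]
and likewise for $H$. Its multiplicities are the numbers $c_2(b)$ and $c_1(a)-2n(c_2)$. If $c_1$ has type $(d,D)$ and $c_2$ has type $(d/p^j,D/p^j)$, then $c$ has type $(d,D)$.
\end{lemma}

\begin{proof}
Take
\[
c=c_1+\sum_bc_2(b)\sum_{a\in A^*}\bigl([a+b]-[a]\bigr),
\]
where the inner sum is over all $p^j$ forms on $A$. That sum has length $1$, because $[0]=0$. For either weight $w$, its weight at $(x,y)$ is $0$ if $x\ne0$, and is $p^jw(b(y))$ if $x=0$.
\end{proof}

We call this operation \emph{gluing}. Let $X_k(d,D)$ be the least excess of a signed code of rank $k$ and type $(d,D)$, with $X_0=0$, and put
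\[
E_k(d)=X_k(d,0)-Y_k(d).
\]
Thus $E_k(d)$ is the number of columns beyond the Griesmer bound that a signed code needs to reach Lee distance $\mu d$. Adding or subtracting the code $c\equiv1$ shows that these functions have period $P_k$ in $d$. In rank $1$, the constant multiplicity $\lceil d/r\rceil$ gives $E_1\le r$. By Lemmas \ref{lem:griesmer} and \ref{lem:glue},
\begin{equation}\label{eq:subadd}
E_{j+k}(d)\le E_j(d)+E_k(d/p^j),\qquad 0\le E_k\le rk,\qquad Y_k(d)\le X_k(d,D)\le pk .
\end{equation}

\begin{lemma}\label{lem:balanced}
For $j\ge1$ and $d\in\R$ there is a signed code of rank $j$, length $G_j(d)$ and type $(d,C_0p^{j/2})$, all of whose multiplicities are within $5j$ of $d/P_j$.
\end{lemma}

\begin{proof}
Gluing signed codes of rank $1$ and lengths $\lceil d/p^i\rceil$, $0\le i<j$, gives one of type $(d,\infty)$ and length $G_j(d)$. By (\ref{eq:excess}), $\E_Vh\le j$. For a point $\Pi$ of $V^*$, let $m(\Pi)$ be the total multiplicity of its $r$ classes $a_1,\dots,a_r$. For nonzero $a\in\Pi$,
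\begin{equation}\label{eq:hhat}
\hat h(a)=\frac d{p^j}-\frac{m(\Pi)}p ,
\end{equation}
so $|m(\Pi)/r-d/P_j|\le pj/r\le3j$.

We now redistribute each $m(\Pi)$ among its classes, which changes neither $H$ nor the length. Put $y_i=i\,m(\Pi)/r$ for $0\le i\le r$. Giving $a_i$ the real multiplicity $y_i-y_{i-1}$ makes $L=H$. For $0<i<r$, the coefficient of $y_i$ in $L(x)$ is $(w_L(a_i(x))-w_L(a_{i+1}(x)))/\mu$, which lies in $[-2,2]$. Round these variables, for all $\Pi$ together, by Theorem \ref{thm:spencer} with $N=p^j$. The multiplicities become integers and change by at most $2$, and each $L(x)$ changes by at most $C_0p^{j/2}$.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $0\le j\le K$ and $d\ge4pKP_K$. For every integer
\[
n\ge\sigma_Kd+Y_j(d)+X_{K-j}(d/p^j,0)
\]
there is an $[n,K]_p$ code with $d_H\ge d$ and $d_L\ge\mu(d-C_0p^{j/2})$. If $j=0$, there is one with $d_L\ge\mu d$.
\end{lemma}

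\begin{proof}
Let $c_1$ be given by Lemma \ref{lem:balanced}, and let $c_2$ be a shortest signed code of rank $K-j$ and type $(d/p^j,0)$. Glue them, omitting a factor of rank $0$. The result has the required type, and its length is the displayed lower bound for $n$.

Put $\theta=d/P_K$. By (\ref{eq:excess}), (\ref{eq:subadd}) and Lemma \ref{lem:inversion}, we have $c_2\ge\theta-4pK\ge0$. Also $n(c_2)\le N_{K-j}\theta+pK$, so
\[
c_1(a)-2n(c_2)\ge p^{K-j}\theta-5K-(p^{K-j}-1)\theta-2pK\ge\theta-4pK\ge0 .
\]
The glued code is therefore a linear code. Append columns until its length is $n$.
\end{proof}

If $n$ is long, then every $d\ge(n-pK)/\sigma_K$ satisfies $d\ge4pKP_K$. Taking $j=K$ and $j=0$ gives the following.

\begin{corollary}\label{cor:long}
If $n$ is long, then $\Psi=\Psi(n,K,p)$ is the largest integer $d$ with $G_K(d)\le n$, and
\[
\frac n{\sigma_K}-K\le\Psi\le\frac n{\sigma_K},\qquad
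\frac{\Phi(n,K,p)}\mu\ge\frac n{\sigma_K}-\sup_dX_K(d,0)\ge\frac n{\sigma_K}-pK .
\]
Moreover, some Hamming-optimal $[n,K]_p$ code has $\defL\le C_0\mu\,p^{K/2}$.
\end{corollary}

\subsection{The Cost of Lee Optimality}

Until Section \ref{sec:fixed}, the prime $p$ is fixed. Probabilistic statements about $d$ refer to the limit $K\to\infty$, with $d$ uniformly distributed on an interval of length $P_K$.

\begin{lemma}\label{lem:lln}
The limit
\[
\lambda=\lambda_p=\lim_{k\to\infty}\frac1k\int_0^1E_k(P_k\theta)\,d\theta
\]
exists and lies in $[0,r]$. For any integers $j=j(K)\in[0,K]$ and reals $u=u(K)$,
\[
Y_j(d)+X_{K-j}(d/p^j-u,0)=\frac K2+\lambda(K-j)+o(K)\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
By (\ref{eq:subadd}), Theorem \ref{thm:kingman} applies to the step functions $f_k(\theta)=E_k(P_k\theta)$, so $f_k/k\to\lambda$ in $L^1$. It also applies to $Y_k(P_k\theta)=\sum_{i<k}\{-rp^i\theta\}$, where the limit is $1/2$. The $L^1$ errors in $f_k\approx\lambda k$ and $Y_k\approx k/2$ are thus $o(K)$, uniformly for $k\le K$. Finally, $d$ is uniform modulo $P_j$, and $d/p^j-u$ is uniform modulo $P_{K-j}$.
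\end{proof}

Our next aim is to show that $\lambda>0$. By Lemma \ref{lem:inversion} and (\ref{eq:pointwise}), if $D$ is small and $d/P_k$ is far from an integer, then $h$ has a large second moment. The following lemma converts a large second moment into a short subcode. Put $\rho=p^{-1/(p+19)}$.

\begin{lemma}\label{lem:moment}
Let $h$ be a nonnegative function on the points of a space $A$ of dimension $k\ge1$ over $\F_p$. There is a subspace $B$, of some dimension $i\in[0,k]$, such that
\[
\bigl(p^{-k}\,\overline{h^2}(A)\bigr)^{1/2}\le5\rho^{k-i}\bigl(\bar h(A)-\bar h(B)\bigr).
\]
\end{lemma}

\begin{proof}
Assume $h\not\equiv0$. Let $\delta=1/(p+18)$, and let $S(u)$ be the average of $(h-u)_+$ over the points of $A$. Choose $T>0$ to maximize $T^\delta S(T)$, and put $\tau=S(T)>0$ and $\Lambda=T^\delta\tau$. For $0<u<T$,
\[
S(u)-\tau\le\bigl((T/u)^\delta-1\bigr)\tau .
\]
Dividing by $T-u$ and letting $u\to T$ shows that the proportion of points with $h\ge T$ is at most $\delta\tau/T$. Integrating instead gives
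\[
\overline{\min(h,T)^2}=2\int_0^T(S(u)-\tau)\,du\le4\delta T\tau .
\]

We claim that there is a subspace $B$, of dimension $i$, with
\begin{equation}\label{eq:drop}
T\le p^i\tau\quad\text{and}\quad\bar h(A)-\bar h(B)\ge\tau/2 .
\end{equation}
If $T\le\tau$, take $B=\{0\}$. Otherwise put $v_i=(p^i-1)/(p-1)$. Some point has $h\ge T$, so $T/\tau\le\delta v_k$. Hence there is an $i\le k$ with $T/\tau\le v_i\le(p+1)T/\tau$. Let $B$ be a random subspace of dimension $i$. It contains a point with $h\ge T$ with probability at most $(p+1)\delta$. By Lemma \ref{lem:sample}, the average of $\min(h,T)$ over its points has mean $\bar h(A)-\tau$ and variance at most $4\delta\tau^2$. This average therefore exceeds $\bar h(A)-\tau/2$ with probability at most $16\delta$. Since $(p+17)\delta<1$, some $B$ satisfies (\ref{eq:drop}).

Let $z=\max h$. Then $z/(2p^k)\le S(z/2)\le\Lambda(z/2)^{-\delta}$, so $z\le2(p^k\Lambda)^{1/(1+\delta)}$. Using $\Lambda\le p^{i\delta}\tau^{1+\delta}$, we obtain
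\[
\overline{h^2}=2\int_0^zS(u)\,du\le\frac{2\Lambda z^{1-\delta}}{1-\delta}\le5\,p^{k\frac{1-\delta}{1+\delta}}\Lambda^{\frac2{1+\delta}}\le5p^k\rho^{2(k-i)}\tau^2 .
\]
The result follows from (\ref{eq:drop}).
\end{proof}

\begin{lemma}\label{lem:marked}
There are a constant $C_1$ and a nonempty open interval $\mathcal I\subset\R/\Z$, depending only on $p$, with the following property. Let $c$ have rank $K$ and type $(d,D)$ with $D<\infty$, and let $\mathcal K$ be a set of indices $k\in[1,K]$ for which $d/P_k\in\mathcal I$ modulo $1$. Then
\[
|\mathcal K|\le C_1\Bigl(n(c)-G_K(d)+D\sum_{k\in\mathcal K}p^{-k/2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\beta_k$ be the least value of $\bar h(A)$ over subspaces of dimension $k$. By averaging, $0=\beta_0\le\beta_1\le\dots\le\beta_K$. By (\ref{eq:excess}), the number $\sigma_k(d+\beta_k)$ is the least length of a subcode of rank $k$, that is, the $k$th generalized Hamming weight \cite{Wei}. So $z_k=\sigma_k\beta_k-Y_k(d)$ is an integer. With $\zeta_l=z_{l+1}-z_l$,
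\begin{equation}\label{eq:increments}
0\le\beta_{l+1}-\beta_l\le\sigma_{l+1}\beta_{l+1}-\sigma_l\beta_l=\{-d/p^l\}+\zeta_l .
\end{equation}
The integers $\zeta_l$ thus exceed $-1$, and so are nonnegative. Their sum is $n(c)-G_K(d)$.

Let $A$ attain $\beta_k$. Apply Lemma \ref{lem:inversion} to $c_A$, then (\ref{eq:pointwise}), Lemma \ref{lem:moment} and (\ref{eq:increments}). For some $i\le k$ this gives
\begin{align*}
\|d/P_k\|&\le4p\cdot p^{-k/2}\Bigl(D+\overline{h^2}(A)^{1/2}\Bigr)
\le4pDp^{-k/2}+20p\,\rho^{k-i}(\beta_k-\beta_i)\\
&\le4pDp^{-k/2}+20p\sum_{l<k}\rho^{k-l}\bigl(\{-d/p^l\}+\zeta_l\bigr).
\end{align*}
Define $F(\theta)=\|\theta\|-20p\sum_{s\ge1}\rho^s\{-rp^{s-1}\theta\}$ on $\R/\Z$. Since $d/p^l=rp^{k-l-1}d/P_k$,
\begin{equation}\label{eq:F}
F(d/P_k)\le4pDp^{-k/2}+20p\sum_{l<k}\rho^{k-l}\zeta_l .
\end{equation}
As $\theta$ increases to $1/r$, each term $\{-rp^{s-1}\theta\}$ tends to $0$. Because $r\ge2$, it follows that $F(\theta)\to1/r$. Hence $F\ge1/p$ on some open interval $\mathcal I$. Summing (\ref{eq:F}) over $\mathcal K$ proves the lemma, with $C_1=20p^2/(1-\rho)$.
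\end{proof}

\begin{corollary}\label{cor:positive}
For every prime $p\ge5$ we have $\lambda_p>0$.
\end{corollary}

\begin{proof}
With $D=0$, the number of $k\in[1,K]$ such that $d/P_k\in\mathcal I$ is at most $C_1E_K(d)$. Averaging over $d$ gives $\lambda\ge|\mathcal I|/C_1$.
\end{proof}

\subsection{A Residual Bound for the Lee Metric}

By (\ref{eq:residual}), the residual at $A$ has good Lee distance if the average of $e$ on \emph{every} coset of $A$ is at least $\E_Ah$, up to a small error. Lemma \ref{lem:sample} controls only most cosets. To reach all of them we use the strategy of Dhar and Dvir \cite{DD}, who treat indicator functions of sets. We need a one-sided version for nonnegative functions, and give a direct proof. Its first paragraph is Dvir's argument \cite{Dvir}.

\begin{lemma}\label{lem:cosets}
Let $\phi:\F_Q^m\to[0,T]$ have mean $M$, let $1\le s\le m$, and suppose that
\[
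TM\le\tfrac1{100}\,(20m)^{-m}Q^{s-1}.
\]
Then, with probability at least $4/5$, a random $s$-dimensional $\F_Q$-subspace $A$ satisfies $\E_{y+A}\phi\ge M-2$ for all $y$.
\end{lemma}

\begin{proof}
Let $1\le m'\le m$. Suppose that, for at least $1/20$ of the directions in $\F_Q^{m'}$, a set $\Omega$ contains at least half of an affine line in that direction. We claim that $\Omega$ has density at least $(20m)^{-m}$. The polynomials of degree less than $Q/20$ form a space of dimension at least $(Q/20)^{m'}/m'!$. So if the claim fails, a nonzero one vanishes on $\Omega$. Its restriction to each of these lines is the zero polynomial, so its leading homogeneous part vanishes in each of their directions. That part then has at least $Q^{m'}/20$ zeros, contrary to the Schwartz--Zippel lemma.

Put $\eta=TM/Q^{s-1}$. For a subspace $B$ of dimension $s-1$, let $\Omega_B\subseteq\F_Q^m/B$ consist of the cosets on which $\phi$ has average less than $M-1$. By Lemma \ref{lem:sample} and Chebyshev's inequality, the expected density of $\Omega_B$ is at most $\eta$.

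Call $A$ bad if some coset $y+A$ has average less than $M-2$, and suppose that $A$ is bad with probability greater than $1/5$. On such a coset, $\phi^2$ has average at most $TM$. Let $B$ be a random hyperplane of $A$, and apply Lemma \ref{lem:sample} inside $y+A$. Among the $Q$ cosets of $B$ in $y+A$, the expected proportion outside $\Omega_B$ is at most $\eta$. So with probability at least $1-2\eta\ge1/2$, the set $\Omega_B$ contains half of a line in the direction $A/B$.

This last event therefore holds for more than $1/10$ of all pairs $B\subset A$. Hence, for at least $1/20$ of the subspaces $B$, it holds for at least $1/20$ of the directions. By the claim, $\eta\ge(20m)^{-m}/20$, which contradicts the hypothesis.
\end{proof}

We can now show that the construction in Lemma \ref{lem:construct} is asymptotically best possible for most $d$.

\begin{theorem}\label{thm:residual}
Fix $\alpha\in[0,1]$ and $\varepsilon>0$. With probability tending to $1$,
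\[
X_K\bigl(d,p^{\alpha K/2}\bigr)\ge\Bigl(\frac12+\lambda(1-\alpha)-\varepsilon\Bigr)K .
\]
\end{theorem}

\begin{proof}
For $\alpha=1$ this follows from $X_K\ge Y_K$ and Lemma \ref{lem:lln}, so let $\alpha<1$. By (\ref{eq:excess}) and averaging over subspaces, $X_k(d,D)$ is nondecreasing in $k$. After replacing $K$ by $\lfloor\sqrt K\rfloor^2$ and increasing $\alpha$ slightly, we may assume $K=\ell^2$. Put $Q=p^\ell$ and $D=p^{\alpha K/2}$, and identify $V$ with $\F_Q^\ell$ as an $\F_p$-space.

\emph{Choice of scale.} Fix a large integer $I$ with $\alpha+2/I<1$. Put $T_i=p^{(\alpha+i/I^2)K}$, and let $j_i$ be a multiple of $\ell$ nearest to $(\alpha+(i+\frac12)/I^2)K$. Let $c$ be a shortest signed code of type $(d,D)$. Then $\E_Vh\le pK$, so for some $i\in[1,I]$,
\[
\E_V\bigl(h\,\one_{T_i<h\le T_{i+1}}\bigr)\le pK/I .
\]
Write $T=T_i$, $T'=T_{i+1}$, $j=j_i$ and $M_0=\E_V(h\,\one_{h\le T})$. Each of the ratios $D^2/T$, $T/p^j$ and $p^j/T'$ is exponentially small in $K$, whereas $Q$ and $(20\ell)^\ell$ are $p^{o(K)}$. Let $A$ be a random $\F_Q$-subspace with $p^j$ elements. The estimates in the next two steps are uniform in $d$ and $c$.

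\emph{The cosets of $A$.} Define
\[
\phi_1=D+\min(e,pD),\qquad\phi_2=(e-pD)_+\,\one_{h\le T}.
\]
By (\ref{eq:pointwise}), $0\le\phi_1\le(p+1)D$ and $0\le\phi_2\le p\min(h,T)$. For each of the two functions, the product of its maximum and its mean is at most $p^3KT$. So Lemma \ref{lem:cosets} applies to both when $K$ is large.

The function $\phi_1+\phi_2-D$ lies between $-D$ and $e$, and equals $e$ on the set $\{h\le T\}$. This set is invariant under $\F_p^*$, so (\ref{eq:line}) and Markov's inequality give
\[
\E_V(\phi_1+\phi_2-D)\ge M_0-D\cdot pK/T\ge M_0-1 .
\]
Hence, with probability at least $3/5$,
\begin{equation}\label{eq:allcosets}
\E_{y+A}\,e\ge M_0-5\qquad\text{for all }y .
\end{equation}

\emph{The subspace $A$ itself.} Each nonzero vector lies in $A$ with probability at most $p^{j-K}$. So $A$ meets $\{h>T'\}$ with probability at most $p^j\cdot pK/T'=o(1)$. By Markov's inequality, $\E_A(h\,\one_{T<h\le T'})\le5pK/I$ with probability at least $4/5$. Finally, $\E_A(h\,\one_{h\le T})$ has mean at most $M_0$. To bound its variance, average $h\,\one_{h\le T}$ over the action of $\F_Q^*$ and apply part 2 of Lemma \ref{lem:sample}. As $A$ has at least $p^j/Q$ points over $\F_Q$, the variance is at most $2pKTQ/p^j=o(1)$. Therefore, with probability at least $4/5-o(1)$,
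\begin{equation}\label{eq:subspace}
\E_Ah\le M_0+1+5pK/I .
\end{equation}

\emph{Conclusion.} Some $A$ satisfies both (\ref{eq:allcosets}) and (\ref{eq:subspace}). By (\ref{eq:residual}), its residual has type $(d/p^j-u,0)$, where $u=6+5pK/I$. By Lemma \ref{lem:griesmer}, $n(c_A)\ge G_j(d)$. Adding the two lengths, and using $\sigma_K=\sigma_j+p^{-j}\sigma_{K-j}$, we obtain for every $d$
\[
X_K(d,D)\ge\min_{1\le i\le I}\Bigl(Y_{j_i}(d)+X_{K-j_i}(d/p^{j_i}-u,0)\Bigr)-2u .
\]
The numbers $j_i\le(\alpha+2/I)K$ and $u$ do not depend on $d$. By Lemma \ref{lem:lln}, the right side is at least
\[
\Bigl(\frac12+\lambda\Bigl(1-\alpha-\frac2I\Bigr)-\frac{10p}I-o(1)\Bigr)K
\]
with probability tending to $1$. Taking $I$ large completes the proof.
\end{proof}

\subsection{Bounds for Linear Codes Over $\Z_{p^t}$}\label{sec:main}

Put $\gamma_p=(1-1/p)\lambda_p$, which is positive by Corollary \ref{cor:positive}. The following is our main result.

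\begin{theorem}\label{thm:main}
Let $p\ge5$ be prime and let $\varepsilon>0$. There are $K_0$ and $\kappa>0$, depending only on $p$ and $\varepsilon$, such that for each $K\ge K_0$ at least $(1-\varepsilon)N_K$ of the residue classes modulo $N_K=(p^K-1)/2$ have the following property. For every $n\ge3Kp^{K+1}$ in the class and every $t\ge1$, the statements below hold for linear codes of length $n$ and rank $K$ over $\Z_{p^t}$.
\begin{enumerate}
\item The two optimal distances satisfy
\[
\left|\frac{\Phi(n,K,p^t)}{p^{t-1}\mu_p}-\Psi(n,K,p)+\gamma_pK\right|\le\varepsilon K,\qquad
\left|\Psi(n,K,p)-\frac n{\sigma_K}+\frac{p-1}{2p}K\right|\le\varepsilon K .
\]
\item Every code $\C$ satisfies
\[
\frac{\defH(\C)}{\gamma_p}+2\log_p\bigl(1+\defL(\C)\bigr)\ge(1-\varepsilon)K .
\]
\item For each $\alpha\in[0,1]$, some code $\C$ satisfies
\[
\defH(\C)\le(1-\alpha+\varepsilon)\gamma_pK\quad\text{and}\quad\defL(\C)\le p^{(\alpha+\varepsilon)K/2}.
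\]
\item The least Lee defect of a Hamming-optimal code lies between $\kappa\,p^{K/2}$ and $C_0\mu_p\,p^{K/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:socle}) we may take $t=1$. Write $\Phi$ and $\Psi$ for the two optima.

\emph{From distances to lengths.} Fix $\alpha\in[0,1]$ and put $j=\lfloor\alpha K\rfloor$. Let $Z(d)$ denote either $X_K(d,p^{\alpha K/2})$ or $Y_j(d)+X_{K-j}(d/p^j,0)$. For fixed real $\xi$, the function $z(x)=Z((x-\xi K)/\sigma_K)$ has period $N_K$. Also $z(x)+x$ is nondecreasing, since least lengths are nondecreasing in $d$. Hence
\[
z(x)-1\le z(n)\le z(x')+1\qquad\text{for }n-1\le x\le n\le x'\le n+1 .
\]
The estimates of Lemma \ref{lem:lln} and Theorem \ref{thm:residual} therefore hold at $d=(n-\xi K)/\sigma_K$ for all but $o(N_K)$ residue classes of integers $n$.

Let $\eta$ be the reciprocal of a large integer. For $\alpha\in\{0,\eta,2\eta,\dots,1\}$, put
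\[
d^\pm(\alpha)=\frac1{\sigma_K}\Bigl(n-\Bigl(\frac12+\lambda(1-\alpha)\Bigr)K\pm\eta K\Bigr).
\]
These numbers lie between $(n-pK)/\sigma_K$ and $n/\sigma_K$. After discarding $o(N_K)$ classes, the following hold for all these $\alpha$ and all long $n$.
\begin{itemize}
\item[(a)] No $[n,K]_p$ code has both $d_H\ge d^+(\alpha)$ and $d_L\ge\mu(d^+(\alpha)-p^{\alpha K/2})$, and none has $d_H\ge d^+(1)$.
\item[(b)] Some $[n,K]_p$ code has both $d_H\ge d^-(\alpha)$ and $d_L\ge\mu(d^-(\alpha)-C_0p^{\alpha K/2})$, and some code has $d_L\ge\mu d^-(0)$.
\end{itemize}
Indeed, a code as in (a) would have a smaller excess than Theorem \ref{thm:residual} allows, or than Lemmas \ref{lem:griesmer} and \ref{lem:lln} allow. Statement (b) follows from Lemmas \ref{lem:construct} and \ref{lem:lln}. Below, implied constants depend only on $p$, and we use $1/\sigma_K\to1-1/p$.

\emph{Part 1.} By (a) and (b), we have $d^-(1)\le\Psi<d^+(1)$ and $d^-(0)\le\Phi/\mu<d^+(0)$. This suffices when $\eta$ is small.

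\emph{Part 2.} Define $\alpha^*$ by $1+\defL(\C)=p^{\alpha^*K/2}$. We may assume $\alpha^*<1-2\eta$. Choose a multiple $\alpha$ of $\eta$ in $[\alpha^*+\eta,\alpha^*+2\eta]$. By Corollary \ref{cor:long}, for large $K$,
\[
\frac{d_L(\C)}\mu\ge\frac n{\sigma_K}-pK-\defL(\C)\ge d^+(\alpha)-p^{\alpha K/2}.
\]
So (a) gives $d_H(\C)<d^+(\alpha)$, and
\[
\defH(\C)>d^-(1)-d^+(\alpha)\ge\bigl(1-\alpha^*-O(\eta)\bigr)\gamma_pK .
\]

\emph{Part 3.} It is enough to treat multiples $\alpha$ of $\eta$. The code in (b) has
\[
\defH\le d^+(1)-d^-(\alpha)\le\bigl(1-\alpha+O(\eta)\bigr)\gamma_pK,\qquad\defL\le\mu\bigl(pK+C_0p^{\alpha K/2}\bigr).
\]

\emph{Part 4.} The upper bound is in Corollary \ref{cor:long}. That corollary also shows that, for long $n$, increasing $n$ by $N_K$ increases $\Psi$ by $P_K$. For an integer $d$, the difference $G_K(d+1)-G_K(d)$ counts the $i\in[0,K-1]$ with $p^i\mid d$. So if $n-G_K(\Psi)=s$, then $s<K$ and $p^s\mid\Psi$. For a given $s$, this occurs in at most $P_K/p^s\le N_K/p^s$ classes. We may therefore fix $v=v(p,\varepsilon)$ such that $n-G_K(\Psi)\le v$ outside at most $\varepsilon N_K/3$ classes.

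By the ergodic theorem, we may fix $\omega$ such that, for all $\theta$ outside a finite union of intervals of measure less than $\varepsilon/3$, at least $C_1(v+1)$ of the numbers $\theta,p\theta,\dots,p^{\omega-1}\theta$ lie in $\mathcal I$. As $n$ runs through the classes, $\Psi/P_K=n/N_K+O(K/N_K)$ becomes uniformly distributed modulo $1$. Hence, outside at most $\varepsilon N_K/3$ further classes, at least $C_1(v+1)$ indices $k\in(K-\omega,K]$ have $\Psi/P_k\in\mathcal I$.

A Hamming-optimal code $\C$ has type $(\Psi,D)$ with $D=\Psi-d_L(\C)/\mu\ge0$. Lemma \ref{lem:marked} gives $D\,\omega\,p^{-(K-\omega)/2}\ge1$. Corollary \ref{cor:long} gives $\defL(\C)\ge\mu(D-pK)$, and the lower bound follows. In all we have discarded at most $(2\varepsilon/3+o(1))N_K$ classes.
\end{proof}

\begin{corollary}\label{cor:mldr}
For $p$, $K$ and $n$ as in Theorem \ref{thm:main}, every MLDR code satisfies
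\[
(1-\varepsilon)\gamma_pK\le\defH(\C)\le(\gamma_p+\varepsilon)K .
\]
\end{corollary}

\begin{proof}
The lower bound is part 2. The upper bound follows from part 1 and $d_L\le p^{t-1}\mu_pd_H$.
\end{proof}

\subsection{Codes of Fixed Rank}\label{sec:fixed}

We now fix the rank and let the prime grow.

\begin{lemma}\label{lem:polylog}
We have $X_K(d,0)=O(K\log^3p)$, with an absolute implied constant. In particular, $\gamma_p=O(\log^3p)$.
\end{lemma}

\begin{proof}
For $0\le N<r$, take the coefficients of Theorem \ref{thm:BK}; if $N\le2$, take $a_0=a_1=N$. By (\ref{eq:fourier}), $\sum_{i\ge1}a_iw_L(ix)\le p(N+a_0)/4$ for all $x\in\Z_p$. So the signed code $-\sum_{i\ge1}a_i[x\mapsto ix]$ has length $-N$ and $L\ge-N-a_0$. Adding multiples of $c\equiv1$, we obtain for every integer $n$ a signed code of rank $1$ and length $n$ with $L\ge n-O(\log^3p)$ away from $0$. Thus $E_1=O(\log^3p)$, and (\ref{eq:subadd}) gives the result.
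\end{proof}

The next lemma is an approximate form of the fact that a set of intermediate density in $\Z_p$ has large Fourier $\ell^1$-norm. The use of a discrete intermediate value argument for this purpose is taken from Green and Konyagin \cite{GK}.

\begin{lemma}\label{lem:GK}
For $R\ge1$ and $0<\varepsilon\le1/2$ there are $\eta>0$ and $p_0$ with the following property. Let $p\ge p_0$, and let $f:\F_p^K\to\R$ be the sum of a constant $\theta$ and a combination of nontrivial characters whose coefficients have total absolute value at most $R$. If the average of $\|f(a)\|^2$ is at most $\eta$, then $\|\theta\|<\varepsilon$.
\end{lemma}

\begin{proof}
Put $\delta=\varepsilon/10$ and $\beta(m)=\lceil2\pi R/\delta\rceil^{-m}$. Choose integers $1=m_0<m_1<\cdots$ with $4R^2/m_{i+1}<\delta^2\beta(m_i)$. With $J=\lceil R/\delta\rceil$, take $\eta=\delta^2\beta(m_J)/4$ and $p_0>1/\beta(m_J)$.

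Order the characters by decreasing size of coefficient. For some $i<J$, those in positions $(m_i,m_{i+1}]$ have coefficients of total size at most $\delta$. Taking real parts, write $f=f_1+f_2+f_3$, where $f_1$ consists of $\theta$ and the first $m_i$ terms, $|f_2|\le\delta$, and $\E f_3^2\le R^2/m_{i+1}$.

Let $B$ be the set of $b$ with $|\chi(b)-1|\le\delta/R$ for each of the first $m_i$ characters $\chi$. By the pigeonhole principle, $B$ has density at least $\beta(m_i)$ and contains a nonzero element of every one-dimensional subspace. Translation by an element of $B$ changes $f_1$ by at most $\delta$.

If $\|f_1(a)\|\ge3\delta$ for some $a$, then $\|f\|+|f_3|\ge\delta$ throughout $a+B$. This gives $\delta^2\beta(m_i)\le2\eta+2R^2/m_{i+1}$, which is false. So $\|f_1(a)\|<3\delta$ for all $a$, and the integer nearest to $f_1$ is unchanged by steps in $B$. These steps generate the whole group, so that integer is constant. Averaging $f_1$ gives $\|\theta\|\le3\delta$.
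\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $K\ge2$, $g\ge0$ and $0<\varepsilon\le1/2$. There is a $\kappa>0$ such that the following holds for all sufficiently large primes $p$ and all $t\ge1$. If $n\ge3Kp^{K+1}$ and $\|n/N_K\|\ge\varepsilon$, then every linear code $\C$ of length $n$ and rank $K$ over $\Z_{p^t}$ with $\defH(\C)\le g$ has
\[
\defL(\C)\ge\kappa\,p^{(K+1)/2}.
\]
In particular, no MLDR code with these parameters is Hamming-optimal.
\end{theorem}

\begin{proof}
We may take $t=1$. Suppose that $\defL(\C)<\kappa p^{(K+1)/2}$, and put $d=d_H(\C)$ and $R=K+2g$. By Corollary \ref{cor:long}, $0\le n-\sigma_Kd\le R$. Hence $\E_Vh\le R$, and $\theta=d/P_K$ satisfies $\|\theta\|\ge\varepsilon/2$ for large $p$. By Corollary \ref{cor:long} and Lemma \ref{lem:polylog}, the code has type $(d,D)$ with $D=5\kappa p^{(K-1)/2}$, once $p$ is large in terms of $\kappa$ and $K$.

Write $e=e_1+e_2$, where $e_1=e\,\one_{h>D}$. By (\ref{eq:line}), the average of $|e|$ over the nonzero multiples of $x$ is at most $h(x)+2D$. Together with (\ref{eq:pointwise}), this gives
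\[
\E_V|e_1|\le3R,\qquad\E_Ve_2^2\le2pD\cdot3D=150\kappa^2p^K .
\]
With the coefficients of Lemma \ref{lem:inversion}, define $f(a)=\theta+\sum_s\nu_s\hat e_1(sa)$ on $V^*$. This function is real, because $e_1$ is even. Since $e_1(0)=0$, the function $f-\theta$ is a combination of nontrivial characters, with coefficients of total size at most $12R$. For $a\ne0$, the value $f(a)$ differs from the integer $c(a)$ by $\sum_s\nu_s\hat e_2(sa)$. Parseval's identity gives
\[
\E_{a\in V^*}\|f(a)\|^2\le2400\kappa^2+p^{-K}.
\]
For small $\kappa$ and large $p$, Lemma \ref{lem:GK} yields $\|\theta\|<\varepsilon/2$, a contradiction.
\end{proof}

\section{Some Contextual Comparisons}

Part 1 of Theorem \ref{thm:main} measures the error in the established bounds, as recorded in Table \ref{tab:compare}. The last row limits every argument that bounds $d_H$ and then applies $d_L\le\mu_pd_H$.

\begin{table}[h]
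\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Upper bound} & \textbf{Asymptotic error} & \textbf{Value at} $(1716,4,5)$\\
\hline
Chiang and Wolf & $\mu_p\,n/p$ & 2569\\
Alderson, (\ref{eq:ald}) & $\mu_p\,n/(p^2+p)$ & 2142\\
Wyner and Graham & $\mu_p\bigl(\frac{p-1}{2p}+\gamma_p\bigr)K$ & 2062\\
Hamming optimum, (\ref{eq:transfer}) & $\mu_p\gamma_pK$ & 2062\\
\hline
\end{tabular}
\caption{Upper bounds on $\Phi(n,K,p)$. The errors are for fixed $p\ge5$, $K\to\infty$, and long $n$ in almost all classes modulo $N_K$.}
\label{tab:compare}
\end{table}

The conflict between the two metrics can be seen at small parameters.

\begin{example}
Let $p=5$, $K=4$ and $n=156+312m$, with $m\ge5$. The replicated simplex code shows that $\Psi=125(2m+1)=n/\sigma_4$. A Hamming-optimal code therefore has $h=0$, and by (\ref{eq:hhat}) each of the $156$ points $\Pi$ has multiplicity $2m+1$.

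On $\Z_5$ we have $2w_L=3w_H-\chi$, where $\chi$ is the quadratic character. So the codeword indexed by $x\ne0$ has Lee weight $(3\Psi-S(x))/2$, where $S(x)=\sum_\Pi s_\Pi\,\chi(a_\Pi(x))$, the form $a_\Pi$ spans $\Pi$, and each $s_\Pi$ is odd. By orthogonality, $S^2$ has average at least $500\cdot156/624=125$ over $x\ne0$. As $S(x)$ is odd and $S(2x)=-S(x)$, some $x$ has $S(x)\ge13$. Every Hamming-optimal code thus has $d_L\le375m+181$.

Now take the four codes of rank $1$ in which the columns $1,2$ have multiplicities $(62,61)$, $(13,12)$, $(3,3)$ and $(1,1)$. Their Lee distances are $184$, $37$, $9$ and $3$. Gluing them gives a signed code of length $156$, with all multiplicities at least $-5$, and with least Lee weight $\min(184,\,5\cdot37,\,25\cdot9,\,125\cdot3)=184$. Adding $m$ copies of $c\equiv1$ gives a linear code with $d_L=375m+184$.

So no MLDR code of these lengths is Hamming-optimal. For $m=5$ we have $\Phi(1716,4,5)\ge2059$, while Hamming-optimal codes reach at most $2056$.
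\end{example}

\begin{rem}
Some lengths must be excluded from Theorems \ref{thm:main} and \ref{thm:fixed}. If $N_K\mid n$, the constant weight code is optimal in both metrics. For $K=2$ it attains (\ref{eq:ald}), so these known codes form an infinite family of the kind asked for in \cite{Ald}. On the other hand, any code attaining (\ref{eq:ald}) has both defects equal to $0$. By Theorem \ref{thm:fixed}, the proportion of classes modulo $N_2$ that contain a long length with equality in (\ref{eq:ald}) for $K=2$ tends to $0$ as $p\to\infty$.
\end{rem}

\section{Conclusion and Questions}

For fixed $p\ge5$, growing rank, and long lengths in almost all residue classes, we have found the asymptotic boundary of the region of Hamming and Lee defects attainable by linear codes over $\Z_{p^t}$. It is a straight line in the coordinates $\defH$ and $\log(1+\defL)$. A single constant $\gamma_p$ gives both its slope and the distance of MLDR codes.

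Three questions remain. What is $\gamma_5$, and how does $\gamma_p$ depend on $p$? We have shown only that $0<\gamma_p=O(\log^3p)$. For fixed $K$ and the lengths in Theorem \ref{thm:fixed}, what is the least Lee defect of a Hamming-optimal code? Our bounds place it between constant multiples of $p^{(K+1)/2}$ and $p^{(K+2)/2}$. Finally, our results say nothing about the trade-off for $n\le p+1$, where MDS codes exist. In that range, is there always an MLDR code which is MDS?

\end{document}
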